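# Step-Size Limits for Asynchronous Adaptation over Networks: Exact Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed showed that the agents of an asynchronous diffusion network nearly agree in steady-state, and they derived a formula for the mean-square-deviation (MSD). Their results require the matrix $\mathbb E(A_i\otimes A_i)$ of the random combination weights to be primitive and the step-size parameter $\nu$ to be sufficiently small. We determine how small it must be in the worst case, for i.i.d. combination matrices and smooth, strongly convex costs with a common minimizer. Fix the number of agents $N$, and let the positive entries of $\mathbb E(A_i\otimes A_i)$ be at least $\theta$. Both conclusions hold when $\nu\ll\theta^{\beta}$, and both can fail when $\theta^\beta\ll\nu\ll1$. The exponent is $\beta=N-1$ for a general mean combination matrix. For a doubly stochastic mean it is
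$$\beta_N=1+\max_{rm=N}(r-1)(m-1),$$
which equals one for prime $N$ and $N-2\sqrt N+2$ for square $N$. The exponent $\beta_N$ is attained by networks whose mean matrix performs exact averaging, and on these networks the MSD formula can be too small by a factor exceeding $\sqrt N/2$. The examples use realizations with zero self-weights, which the model permits. The implied constants depend on $N$.

## I. Introduction

In [1], [2], Zhao and Sayed studied diffusion networks with random step-sizes and random left-stochastic combination matrices $A_i$. Their performance analysis [2] places a single condition on the topology: the matrix $\mathcal K=\mathbb E(A_i\otimes A_i)$ must be primitive. Individual realizations may be disconnected and may lack self-loops. Under this condition, the mean-square distance between any two agents is $o(\nu)$, and all agents attain the same MSD to first order in $\nu$.

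These are limits for one fixed network. The constants involve the Jordan decomposition of the $N^2\times N^2$ matrix $\mathcal K$, and the admissible range of $\nu$ is not quantified. We address three questions:

- How small must $\nu$ be for the conclusions to hold on every network whose second-order weights are of a given size?
- Does a well-connected mean graph enlarge this range?
- How inaccurate can the MSD formula be outside the range?

Let the positive entries of $\mathcal K$ be at least $\theta$. For fixed $N$, small $\nu$ and $\theta$, and a scalar quadratic problem, we prove that
$$\sup_{\text{networks}}\ \max_{k,\ell}\ \lim_{i\to\infty}\mathbb E|w_{k,i}-w_{\ell,i}|^2\ \asymp\ \min\{\nu,\ \nu^2\theta^{-\beta}\}.\tag{1}$$
Here $\beta=N-1$ if the mean matrix $\bar A=\mathbb EA_i$ is unrestricted, and $\beta=\beta_N$ if it is doubly stochastic. The upper bound holds for all costs and noises admitted in Section II. Requiring $\bar A=\mathbb 1\mathbb 1^{\mathsf T}/N$ does not reduce $\beta_N$, but adding one agent can: $\beta_{100}=82$, $\beta_{101}=1$, and $\beta_{102}=81$.

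Other analyses of learning over random networks take a mean-square contraction rate as a hypothesis [3], [4]. Consensus can be controlled through the mean matrix when self-weights are positive [5], [6], and for particular update rules [7]. Under primitivity alone, the standard argument bounds the probability of a shortest sequence of realizations that merges two agents. It gives the exponent $N(N-1)/2$, and merging sequences of that length can be necessary [8]. Gusev [9] constructed automata with a sink state that take exponentially long to synchronize under random input. We know of no earlier determination of the worst-case exponent in either class.

Our proofs borrow from automata theory. Weighing preimages by a Perron vector, and the resulting partition into classes of equal weight, go back to Friedman [10]; see [13], [14] for the related theory of coalescing Markov chains. Ascending chains of subspaces were used by Kari [11] and by Berlinkov and Szykuła [12], and Kari's lemma readily gives the exponent $N-1$ for doubly stochastic means. Prime sizes play a special role in Pin's theorem [15]. The new steps are an escape estimate that is uniform in the Perron vector, a dimension count in a limiting semigroup, and a construction that meets this count for every $N$. The longer proofs are placed in the appendices.

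*Notation*: We write $V=\{1,\dots,N\}$ with $N\ge2$, $e_k$ for a unit vector, $\mathbb 1$ for the all-ones vector, and $\mathbb 1_S$ for the indicator of $S$. A set $S$ is *proper* if $\emptyset\ne S\ne V$. For maps of $V$, the product $gh$ means $g\circ h$. Vectors are treated as functions on $V$. The symbol $\asymp$ denotes equality up to factors that depend only on $N$.

## II. Network Model and Agreement Time

### A. Modeling Conditions

We use the real-valued form of the strategy in [2]:
$$\psi_{k,i}=w_{k,i-1}-\mu_k(i)\,[\nabla J_k(w_{k,i-1})+v_{k,i}],\qquad w_{k,i}=\sum_{\ell}a_{\ell k}(i)\,\psi_{\ell,i}.\tag{2}$$
The initial iterates are deterministic. The matrices $A_i=[a_{\ell k}(i)]$ are i.i.d. and left-stochastic, and the vectors of nonnegative step-sizes are i.i.d. At each time, these two objects are independent of each other, of the past, and of the current noise.

**Assumption 1 (Costs and gradient noise).** The costs are twice continuously differentiable on $\mathbb R^M$ and have a common minimizer $w^o$. Their Hessians have eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ and satisfy $\|\nabla^2J_k(w)-H_k\|\le\tau\|w-w^o\|$, where $H_k=\nabla^2J_k(w^o)$.

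Let $\tilde w_{k,i}=w^o-w_{k,i}$. Given the past, the noises have zero mean, are uncorrelated across agents, and have fourth moments at most $\alpha^2\|\tilde w_{k,i-1}\|^4+\sigma_v^4$. Their conditional covariances $R_{k,i}(w_{k,i-1})$ satisfy $R_{k,i}(w^o)\to R_k$ and
$$\|R_{k,i}(w)-R_{k,i}(w^o)\|\le\kappa_v\|w-w^o\|^{\gamma_v},\qquad 0<\gamma_v\le4 .$$

**Assumption 2 (Comparable step-sizes).** Let $\bar\mu_k=\mathbb E\mu_k(i)$ and $\nu=\max_k\sqrt{\mathbb E\mu_k(i)^4}/\bar\mu_k$. For a fixed $\kappa$, we have $\bar\mu_k\ge\nu/\kappa$ for all $k$.

**Assumption 3 (Primitivity).** The matrix $\mathcal K=\mathbb E(A_i\otimes A_i)$ is primitive.

Let $\mathfrak A(\theta)$ be the class of laws of $A_i$ that satisfy Assumption 3 and for which every positive entry of $\mathcal K$ is at least $\theta$.

By [2, Lemmas 2 and 3], $\bar A$ is primitive, and both marginals of the Perron vector $(p_{k,\ell})$ of $\mathcal K$ equal the Perron vector $\bar p$ of $\bar A$. Both vectors are normalized to sum to one. For real data, the MSD formula of [2] reads
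$$\mathrm{MSD}^\circ=\tfrac12\operatorname{Tr}(H^{-1}R),\qquad H=\sum_k\bar p_k\bar\mu_kH_k,\qquad R=\sum_kp_{k,k}\,\mathbb E[\mu_k(i)^2]\,R_k.\tag{3}$$

### B. Agreement Time

Given the matrices $A_i$, draw maps $f_i:V\to V$ by setting $f_i(k)=\ell$ with probability $a_{\ell k}(i)$, independently over $k$ and $i$. Put $F_t=f_1\cdots f_t$ and $\Phi_t=A_1\cdots A_t$, so that $\Phi_te_k$ is the conditional law of $F_t(k)$. Define
$$d(t)=\max_{k,\ell}\Pr[F_t(k)\ne F_t(\ell)],\qquad T=\sum_{t\ge0}d(t).$$
We call $T\ge 1$ the *agreement time*. Let $\operatorname{gap}(\mathcal K)$ be one minus the largest modulus of an eigenvalue of $\mathcal K$ other than one.

**Lemma 1 (Second-order mixing).** Any two columns of $\mathcal K^t$ are within total variation distance $2d(t)$. Moreover, $\operatorname{gap}(\mathcal K)\ge1/T$.

*Proof.* The columns of $\mathcal K^t$ are $\mathbb E(\Phi_te_k\otimes\Phi_te_{k'})$. The expected distance between $\Phi_te_k$ and $\Phi_te_\ell$ is at most $d(t)$, by the coupling inequality. Total variation is subadditive over product measures, which gives the first claim.

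It follows that $|\lambda|^t\le2d(t)$ for every eigenvalue $\lambda\neq1$. The Markov property gives $d(nt)\le d(t)^n$. Letting $n\to\infty$ yields $|\lambda|^t\le d(t)$, and summing over $t$ gives the second claim. ∎

**Theorem 1 (Uniform steady-state bounds).** Let Assumptions 1–3 hold and put $\gamma_o=\frac12\min\{1,\gamma_v\}$. There are constants $C,\nu_0>0$, independent of the law of $A_i$, such that for $\nu\le\nu_0$ and all $k,\ell$,
$$\limsup_{i\to\infty}\mathbb E\|w_{k,i}-w_{\ell,i}\|^2\le C\min\{\nu,\nu^2T\},\tag{4}$$
$$\limsup_{i\to\infty}\big|\mathbb E\|\tilde w_{k,i}\|^2-\mathrm{MSD}^\circ\big|\le C(\nu^2T+\nu^{1+\gamma_o}).\tag{5}$$

*Proof.* See Appendix A. ∎

Disagreement of second order in the step-size is familiar for a fixed network [3]. The purpose of Theorem 1 is to show that the network enters both bounds only through $T$. The conclusions of [2] therefore hold whenever $\nu T\ll1$.

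## III. Upper Bounds on the Agreement Time

For $S\subseteq V$, the sets $S_t=F_t^{-1}(S)$ form a Markov chain with $S_{t+1}=f_{t+1}^{-1}(S_t)$. Since $\bar A\bar p=\bar p$, the mass $\bar p(S_t)=\sum_{k\in S_t}\bar p_k$ is a martingale. Let $\zeta_S$ be the time at which the chain is absorbed in $\emptyset$ or $V$. If $F_t$ is not constant, then $F_t^{-1}(k)$ is proper for some $k$. Hence
$$T\le N\max_S\mathbb E\zeta_S.\tag{6}$$

**Lemma 2 (Reduction to frequent maps).** Let the law of $A_i$ belong to $\mathfrak A(\theta)$ and put $\eta=\theta/N^4$. The law of $f_i$ can be changed, without changing $d(t)$ or the law of any $f_i(k)$, so that the following holds. Every constant map is a product of at most $N^3/2$ members of
$$\mathcal G=\{g:\Pr(f_i=g)\ge\eta\}.$$

*Proof.* The quantities to be preserved depend only on the numbers
$$\Pr[f_i(k)=\ell,\ f_i(k')=\ell']=\mathbb E[a_{\ell k}(i)a_{\ell'k'}(i)],\qquad k\ne k'.$$
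There are fewer than $N^4$ of them. By Carathéodory's theorem, they are reproduced by a law on at most $N^4$ maps. Each positive one is at least $\theta$, so the corresponding transition is performed by a member of $\mathcal G$.

By Assumption 3, any two points can therefore be merged by a product of members of $\mathcal G$. A shortest such product visits each unordered pair at most once, so its length is at most $N(N-1)/2$. At most $N-1$ mergers give a constant map. Since $\bar A$ is irreducible, at most $N-1$ further factors move its value to any chosen point. The total length is at most $N^3/2$. ∎

In this section and in Appendices B and C we use the modified law. The martingale property and (6) remain valid for it.

**Theorem 2 (Arbitrary mean matrix).** Every law in $\mathfrak A(\theta)$ satisfies $T\le N^{7N}\theta^{-(N-1)}$.

*Proof.* See Appendix B. ∎

The exponent can be reduced when the Perron vector is held fixed as $\theta$ varies. Call an integer $r\ge1$ *admissible* for $\bar p$ if $V$ can be partitioned into $r$ sets of mass $1/r$ each. Define
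$$\beta(\bar p)=\max_{r\text{ admissible}}\big\{N+2-r-\lceil N/r\rceil\big\}.\tag{7}$$

**Theorem 3 (Prescribed Perron vector).** For every positive probability vector $\bar p$ there is a finite constant $C(\bar p)$ such that, for all $\theta>0$, every law in $\mathfrak A(\theta)$ with $\bar A\bar p=\bar p$ satisfies
$$T\le C(\bar p)\,\theta^{-\beta(\bar p)}.$$

*Proof.* See Appendix C. ∎

If $\bar A$ is doubly stochastic, the admissible integers are the divisors of $N$, and (7) equals $\beta_N$. If $\bar p$ lies outside a finite union of hyperplanes, only $r=1$ is admissible and the exponent is one.

The form of $\beta_N$ can be understood as follows. On the time scale $1/\theta$, the agents form $r$ clusters of $m$ agents each, and these clusters may keep moving through the network. They merge only after a burst of rare realizations. The length of the necessary burst is limited by a dimension count. In the extremal case, the relevant space consists of the $r\times m$ arrays that vanish on one column and sum to zero on each of the others, and it has dimension $(r-1)(m-1)$.

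## IV. Worst-Case Networks

The lower bounds use the *test problem*
$$M=1,\qquad J_k(w)=w^2/2,\qquad \mu_k(i)=\nu\in(0,1),\qquad v_{k,i}\ \text{i.i.d. }\mathcal N(0,1).\tag{8}$$
It satisfies Assumptions 1 and 2. An isolated agent has MSD $\nu/(2-\nu)$.

### A. Reset Schemes

Partition $V$ into $r\ge2$ nonempty *groups*, and fix a family of $r$-element subsets of $V$, called *sources*. A *reset* chooses a source uniformly and matches its members to the groups by a uniform bijection. Every agent then copies the member matched to its group, that is, gives it weight one.

Let $A_i$ be a reset with probability $1-\epsilon$. Otherwise, let it be a *rare step*, drawn from a finitely supported law that does not depend on $\epsilon$.

To describe the effect of rare steps, give the $r$ groups the $r$ unit vectors of $\mathbb R^r$ as initial values and apply the combination steps to these values. A source is *intact* if it holds the $r$ unit vectors in some order. It is *blended* if it holds $r-1$ of them, together with the average of the missing vector and one of the others.

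**Definition 1 (Reset scheme).** The family above is an *$(r,\beta)$-scheme* if:

1. Assumption 3 holds for $0<\epsilon\le1/2$.
2. After fewer than $\beta$ rare steps, every source is intact.
3. After exactly $\beta$ rare steps, every source is intact or blended, and with positive probability some source is blended.

**Lemma 3 (Performance of reset schemes).** Run the test problem on an $(r,\beta)$-scheme. Then $\operatorname{gap}(\mathcal K)\le\epsilon^\beta$. For agents $k,\ell$ in different groups,
$$\lim_{i\to\infty}\mathbb E|w_{k,i}-w_{\ell,i}|^2\ge\frac{2(1-\epsilon)^2\nu^2}{2\nu+\epsilon^\beta}.\tag{9}$$
Moreover, for every $k$,
$$\frac{(1-\epsilon)^2\nu^2}{2\nu+\epsilon^\beta}\le\lim_{i\to\infty}\mathbb E|\tilde w_{k,i}|^2\le\frac{\nu}{2-\nu},\qquad \mathrm{MSD}^\circ=\frac{\nu}{r+1}\,(1+O(\epsilon)).\tag{10}$$

*Proof.* See Appendix D. ∎

### B. Exact Exponents

**Theorem 4 (Extremal schemes).** Let $N\ge2$ and $0<\epsilon\le1/2$.

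1. There is a $(2,N-1)$-scheme whose law belongs to $\mathfrak A(\epsilon/4)$. All eigenvalues of its mean matrix other than one have modulus at most $\epsilon$.
2. For every factorization $N=rm$ with $r\ge m\ge1$, there is an $(r,(r-1)(m-1)+1)$-scheme whose law belongs to $\mathfrak A(\epsilon/(10N^2))$. Its mean matrix is exactly $\mathbb 1\mathbb 1^{\mathsf T}/N$.

*Proof.* See Appendix E. ∎

**Corollary 1 (Worst-case step-size range).** Fix $N\ge2$, and let $\theta\le1/(20N^2)$ and $\nu\le\nu_0$. Consider the test problem on one of the following classes:

- all of $\mathfrak A(\theta)$, with $\beta=N-1$;
- the laws in $\mathfrak A(\theta)$ with doubly stochastic mean, with $\beta=\beta_N$;
- the laws in $\mathfrak A(\theta)$ with mean $\mathbb 1\mathbb 1^{\mathsf T}/N$, with $\beta=\beta_N$.

On each class, (1) holds, and
$$\sup T\asymp\theta^{-\beta},\qquad\inf\operatorname{gap}(\mathcal K)\asymp\theta^\beta.$$
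If $\nu/\theta^\beta\to0$, the MSD equals $\mathrm{MSD}^\circ(1+o(1))$ uniformly on the class. If $\nu\to0$ and $\nu/\theta^\beta\to\infty$, there are laws in the class for which
$$\mathrm{MSD}/\mathrm{MSD}^\circ\to(r+1)/2.$$
Here $r=2$ for the first class. For the other two, $r$ is the smallest divisor of $N$ that is at least $\sqrt N$.

*Proof.* Theorems 1–3 and Lemma 1 give the upper bounds on the disagreement and on $T$, and the lower bound on the gap. For the reverse inequalities, apply Lemmas 1 and 3 to the schemes of Theorem 4 with $\epsilon=10N^2\theta$.

Next, $\sum_kp_{k,k}=\lim_t\mathbb E\|\Phi_te_1\|^2\ge1/N$, so $\mathrm{MSD}^\circ\ge\nu/(2N)$. The uniform approximation now follows from (5). The last limit follows from (10), because $\epsilon\to0$ and $\epsilon^\beta/\nu\to0$. ∎

The effect does not require very small weights. Take $N$ to be a square and $\epsilon=1/2$ in part 2 of Theorem 4. The mean matrix is that of the centralized solution. Every positive entry of $\mathcal K$ is at least $1/(20N^2)$, compared with $1/N^2$ for the centralized solution. Yet (9) gives a disagreement of at least $\nu/6$ whenever $2^{-(N-2\sqrt N+2)}\le\nu<1$.

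Zero self-weights are essential in this example. If $\bar A$ is doubly stochastic, then
$$\mathbb E\|A_i^{\mathsf T}y\|^2=\|y\|^2-\sum_k\sum_{\ell<\ell'}\mathbb E[a_{\ell k}(i)a_{\ell'k}(i)]\,(y_\ell-y_{\ell'})^2.$$
When all self-weights are almost surely positive, each edge of the mean graph appears here with coefficient at least $\theta$. The usual variance argument [6] then gives contraction on the time scale $N^2/\theta$.

## V. Conclusion

For a fixed number of agents, the agreement and MSD conclusions of [2] extend uniformly to $\nu\ll\theta^{N-1}$, and to $\nu\ll\theta^{\beta_N}$ for doubly stochastic means. Neither exponent can be lowered under the primitivity assumption, even when the mean matrix mixes rapidly. Two matters remain open. The constant in Theorem 3 comes from a compactness argument and is not explicit. We have also not determined for which nonuniform Perron vectors the exponent (7) is attained.

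## Appendix A: Proof of Theorem 1

The constants $c,C>0$ below do not depend on the law of $A_i$. The definition of $\nu$ gives $\mathbb E\mu_k(i)^n\le\nu^n$ for $n\le4$. Following [2], introduce the long-term model
$$\tilde w'_{k,i}=\sum_\ell a_{\ell k}(i)\big[(I-\mu_\ell(i)H_\ell)\tilde w'_{\ell,i-1}+\mu_\ell(i)v_{\ell,i}\big],\qquad \tilde w'_{k,0}=\tilde w_{k,0}.$$
We need the bounds of [1, Theorem 2] and [2, Theorem 1]:
$$\limsup_i\mathbb E\|\tilde w_{k,i}\|^4\le C\nu^2,\qquad\limsup_i\mathbb E\|\tilde w_{k,i}-\tilde w'_{k,i}\|^2\le C\nu^2.\tag{11}$$

To see that they are uniform, let $b_i$ and $b_i'$ be the maxima over $k$ of the two moments. By Jensen's inequality, the combination step increases neither maximum. The noiseless adaptation step multiplies a squared error by at most $1-2\mu_k(i)\lambda_{\min}+\mu_k(i)^2\lambda_{\max}^2$. Its linearization error is at most $\tau\mu_k(i)\|\tilde w_{k,i-1}\|^2$. Expanding the norms, with the terms linear in the noise having zero mean, gives for small $\nu$
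$$b_i\le(1-c\nu)b_{i-1}+C\nu^2\sqrt{b_{i-1}}+C\nu^4,\qquad b_i'\le(1-c\nu)b'_{i-1}+C\nu b_{i-1}.$$
These inequalities imply (11). They also give the bound $C\nu$ in (4).

Let $X_i(k,\ell)=\mathbb E\,\tilde w'_{k,i}\tilde w_{\ell,i}'^{\mathsf T}$, and let $\Pi=\mathcal K^{\mathsf T}$ act on the index $(k,\ell)$. Then $X_i=\Pi(X_{i-1}+B_i)$, where, with $X=X_{i-1}(k,\ell)$,
$$B_i(k,\ell)=-\bar\mu_kH_kX-\bar\mu_\ell XH_\ell+\mathbb E[\mu_k(i)\mu_\ell(i)]\,\big(H_kXH_\ell+\delta_{k\ell}\,\mathbb ER_{k,i}(w_{k,i-1})\big).$$
By (11), for large $i$ we have $\|X\|\le C\nu$ and $\mathbb ER_{k,i}(w_{k,i-1})=R_k+O(\nu^{\gamma_v/2})$. Hence $\limsup_i\|B_i(k,\ell)\|\le C\nu^2$. Since
$$X_i=\Pi^iX_0+\sum_{t=1}^i\Pi^tB_{i-t+1},$$
Lemma 1 gives, for any two index pairs,
$$\limsup_i\|X_i(k,\ell)-X_i(k',\ell')\|\le C\nu^2T.\tag{12}$$
Here $T$ is finite by Theorem 2, whose proof does not use this appendix. Expanding $\mathbb E\|\tilde w'_{k,i}-\tilde w'_{\ell,i}\|^2$ and using (11), (12), and $T\ge1$ proves (4).

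Now put $\bar X_i=\sum_{k,\ell}p_{k,\ell}X_i(k,\ell)$. This average is unchanged by $\Pi$. Using (12) and the marginals of $p$, we get
$$\bar X_i=(I-H)\bar X_{i-1}(I-H)+R+E_i,\qquad\limsup_i\|E_i\|\le C(\nu^3T+\nu^{2+\gamma_v/2}).$$
Let $Z$ solve $HZ+ZH=R$. Then $\|Z\|\le C\nu$ and $\operatorname{Tr}Z=\mathrm{MSD}^\circ$. The constant sequence $Z$ satisfies the same recursion with error $-HZH=O(\nu^3)$. Since $\|I-H\|\le1-c\nu$,
$$\limsup_i\|\bar X_i-Z\|\le C(\nu^2T+\nu^{1+\gamma_v/2}).$$
By (11) and the Cauchy–Schwarz inequality, $\mathbb E\|\tilde w_{k,i}\|^2$ and $\operatorname{Tr}X_i(k,k)$ differ asymptotically by at most $C\nu^{3/2}$. Together with (12), this proves (5). ∎

## Appendix B: Proof of Theorem 2

Fix a proper set $S$. Let $\delta$ be the maximum of $|\bar p(h^{-1}S)-\bar p(S)|$ over all products $h$ of at most $N-1$ members of $\mathcal G$. We first show that, whatever $\bar p$ may be,
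$$\delta\ge\tfrac12N^{-N/2-4}.\tag{13}$$

Let $U_j$ be spanned by $\mathbb 1$ and the vectors $\mathbb 1_S\circ h$, where $h$ is a product of at most $j$ members of $\mathcal G$. We have $\dim U_0=2$, and the sequence is constant once two consecutive terms agree. Thus $U=U_{N-2}$ contains $\mathbb 1_S\circ h$ for products $h$ of every length.

Choose a basis of $U$ from its spanning vectors, all of which have entries in $\{0,1\}$. Restrict it to $\dim U$ coordinates on which it is nonsingular. The resulting determinant is a nonzero integer. By Cramer's rule and Hadamard's inequality, every $0/1$ vector in $U$ has coefficients of modulus at most $N^{N/2}$ in this basis.

For $g\in\mathcal G$, the functional $y\mapsto\bar p^{\mathsf T}(y\circ g-y)$ has modulus at most $2\delta$ on the basis. Its modulus is therefore at most $2\delta N^{N/2+1}$ on every $0/1$ vector in $U$.

By Lemma 2, products of length at most $N^3/2$ take $S$ to $\emptyset$ and to $V$. One of them changes the mass by at least $1/2$. Summing the one-step changes along it gives $1/2\le\delta N^{N/2+4}$, which is (13).

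Take a shortest product $h$ attaining $\delta$, and put $S'=h^{-1}S$. The corresponding path from $S$ to $S'$ does not return to $S$, and the chain follows it with probability at least $\eta^{N-1}$. Start the mass martingale at $S'$ and stop it when the chain reaches $S$. Since the martingale takes values in $[0,1]$,
$$\delta=|\bar p(S')-\bar p(S)|\le\Pr(\text{the chain from }S'\text{ never reaches }S).$$
Each visit to $S$ is thus the last one with probability at least $\delta\eta^{N-1}$. From any initial set, the expected number of visits to $S$ is at most the reciprocal of this number. Summing over proper sets and using (6) and (13),
$$T\le2^{N+1}N^{N/2+5}\eta^{-(N-1)}=2^{N+1}N^{9N/2+1}\theta^{-(N-1)}\le N^{7N}\theta^{-(N-1)}.\qquad∎$$

## Appendix C: Proof of Theorem 3

### 1) Products of random length

Put $s=\eta/2$. Stop the chain $F_0=\mathrm{id},F_1,\dots$ at each time with probability $s$, independently of the maps. Let $\xi$ be the stopping time and let $Q(h)=\Pr(F_\xi=h)$.

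**Lemma 4 (Product inequalities).** For all maps $h,h'$ and all $g\in\mathcal G$,
$$Q(hh')\ge Q(h)Q(h'),\qquad Q(hg)\ge s\,Q(h),\qquad Q(hgh')\ge\tfrac12Q(h)Q(h').\tag{14}$$

*Proof.* Let $Q^*(h)\ge Q(h)$ be the probability that $F_t=h$ for some $t\le\xi$. Restarting at the first such time gives $Q(hh')\ge Q^*(h)Q(h')$, which proves the first inequality. Appending one step gives $Q(hg)\ge(1-s)\eta\,Q(h)$, and $(1-s)\eta\ge s$.

For the third inequality, consider the first time at which the chain is at $h$ and either stops or continues with the factor $g$. Such a time exists with probability at least $Q(h)$. Since $(1-s)\Pr(f_i=g)\ge s$, the second alternative has conditional probability at least $1/2$. Hence $Q^*(hg)\ge Q(h)/2$, and restarting at $hg$ completes the proof. ∎

Write $\beta=\beta(\bar p)$ and $L=\beta-1$. Suppose the theorem is false. Then there are laws in $\mathfrak A(\theta_n)$, all with Perron vector $\bar p$, such that $T_n\theta_n^\beta\to\infty$. Pass to a subsequence on which $\mathcal G$ is fixed and $Q_n(h)/s_n^j$ converges in $[0,\infty]$ for every map $h$ and every $0\le j\le L$. Define
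$$\Omega_j=\{h:\lim_nQ_n(h)/s_n^j>0\},\qquad\mathcal E=\Omega_0.$$
The sets $\Omega_j$ increase with $j$, and (14) gives
$$\Omega_j\mathcal E\subseteq\Omega_j,\qquad\Omega_j\mathcal G\mathcal E\subseteq\Omega_j\quad(j\le L),\qquad\Omega_j\mathcal G\subseteq\Omega_{j+1}\quad(j<L).\tag{15}$$
In particular, $\mathcal E$ is a semigroup. It is the support of the probability law $Q_\infty=\lim_n Q_n$. The martingale property passes to the limit:
$$\sum_{h\in\mathcal E}Q_\infty(h)\,\bar p(h^{-1}S)=\bar p(S)\qquad\text{for all }S\subseteq V.\tag{16}$$

### 2) Structure of the limiting semigroup

**Lemma 5 (Equal-mass fibers).** For any $k,\ell\in V$, some $h\in\mathcal E$ has $h(k)=\ell$. Moreover, there are an admissible $r$ and an idempotent $e\in\mathcal E$ such that every map $he$, with $h\in\mathcal E$, has exactly $r$ nonempty fibers, each of mass $1/r$.

*Proof.* By (16), the Markov chain $k\mapsto h(k)$ with $h\sim Q_\infty$ has the positive invariant vector $\bar p$. Hence $V$ is a union of closed communicating classes. Because $\mathcal E$ is a semigroup, any point of a class can be sent to any point of that class by a single member of $\mathcal E$.

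Let $g\in\mathcal G$ and $k\in V$, and choose $h\in\mathcal E$ with $h(k)=k$. By (15), $hgh\in\mathcal E$. This map sends $k$ to $h(g(k))$, which lies in the class of $g(k)$. Thus $g$ preserves every class. Since $\mathcal G$ generates a constant map, there is only one class.

The rest follows Friedman's argument [10]. Let $\omega$ be the largest mass of a fiber of a member of $\mathcal E$, and call fibers of mass $\omega$ *heavy*. If $e^{-1}(k)$ is heavy, then (16) and the maximality of $\omega$ show that $(eh)^{-1}(k)$ is heavy for every $h\in\mathcal E$. By transitivity, for every $\ell$ there is an $h\in\mathcal E$ with $h^{-1}(\ell)$ heavy.

Choose $e\in\mathcal E$ with the largest number of heavy fibers. Suppose its fiber over some point $e(\ell)$ is not heavy, and take $h$ with $h^{-1}(\ell)$ heavy. Then $eh$ has a heavy fiber over $e(\ell)$, and also over every point where $e$ has one. This contradicts the choice of $e$. So all nonempty fibers of $e$ are heavy, and $\omega=1/r$ for an admissible $r$.

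The fibers of $he$ are unions of fibers of $e$ and have mass at most $\omega$. Hence $he$ and $e$ induce the same partition. Replacing $e$ by an idempotent power of itself completes the proof. ∎

### 3) Dimension count

**Lemma 6 (Change of mass).** For every proper $S$ there is an $h\in\Omega_L$ with $\bar p(h^{-1}S)\ne\bar p(S)$.

*Proof.* Suppose not. Put $u=\mathbb 1_S-\bar p(S)\mathbb 1$ and
$$W_j=\operatorname{span}\{u\circ h:h\in\Omega_j\},\qquad0\le j\le L.$$
Every $W_j$ is then orthogonal to $\bar p$.

No $W_j$ is invariant under all the maps $y\mapsto y\circ g$ with $g\in\mathcal G$. Otherwise it would be invariant under a constant map. As $u$ has no zero entry, $W_j$ would then contain a nonzero multiple of $\mathbb 1$, which is not orthogonal to $\bar p$.

For each $0\le j\le L$, choose $y_j\in W_j$ and $g_j\in\mathcal G$ with $y_j\circ g_j\notin W_j$. With $e$ from Lemma 5, set
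$$z_j=y_j\circ g_j-y_j\circ g_j\circ e.$$
By (15), the second term belongs to $W_j$. Therefore $z_j\notin W_j$, whereas $z_0,\dots,z_{j-1}\in W_j$. The $L+1$ vectors $z_j$ are linearly independent.

These vectors satisfy two kinds of constraints. Since $e$ is idempotent, $z_j\circ e=0$, so $z_j$ vanishes on the $r$-point set $I_0=e(V)$. Also, (15) gives $z_j\circ(he)\in W_j$ for every $h\in\mathcal E$. By Lemma 5,
$$0=\bar p^{\mathsf T}(z_j\circ he)=\frac1r\sum_{k\in he(V)}z_j(k).$$

The sets $he(V)$ have $r$ points each, and they cover $V$ by transitivity. We can therefore choose $\lceil N/r\rceil-1$ of them in succession, each containing a point outside $I_0$ and outside the sets chosen earlier. The corresponding zero-sum constraints, together with the $r$ constraints on $I_0$, are linearly independent. Hence
$$L+1\le N-r-(\lceil N/r\rceil-1)\le\beta-1=L,$$
a contradiction. ∎

### 4) Completion of the argument

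Run the set chain in consecutive blocks whose lengths are independent copies of $\xi$. There are finitely many proper sets. By Lemma 6, there is therefore a $c>0$ such that, for large $n$, the change of mass over a block started at any proper set has second moment at least $cs_n^L$.

These changes are increments of a martingale with values in $[0,1]$, so their second moments sum to at most one. The expected number of blocks started at proper sets is thus at most $1/(cs_n^L)$. The length of each block is independent of the preceding history and has mean less than $1/s_n$. It follows that $\mathbb E\zeta_S\le1/(cs_n^{\beta})$ for all $S$.

Since $s_n=\theta_n/(2N^4)$, inequality (6) shows that $T_n\theta_n^\beta$ is bounded. This contradicts the choice of the sequence. ∎

## Appendix D: Proof of Lemma 3

For the test problem, the vector of iterates satisfies $w_i=A_i^{\mathsf T}[(1-\nu)w_{i-1}-\nu v_i]$. Hence, for $u\in\mathbb R^N$,
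$$\lim_i\mathbb E(u^{\mathsf T}w_i)^2=\nu^2\sum_{t\ge1}(1-\nu)^{2(t-1)}\,\mathbb E\|\Phi_tu\|^2.\tag{17}$$

Consider the event that steps $1$ and $t$ are resets and that no $\beta$ consecutive steps between them are rare. Decreasing events of independent Bernoulli variables are positively correlated [16]. This event therefore has probability at least
$$q_t=(1-\epsilon)^2(1-\epsilon^\beta)^{t-1}.$$
On this event, every reset after the first reads an intact source. The groups thus end with a permutation of the $r$ values selected at step $1$. So each $\Phi_te_k$ is a unit vector, and these vectors differ for agents in different groups. Consequently,
$$q_t\le\mathbb E\|\Phi_te_k\|^2\le1,\qquad\mathbb E\|\Phi_t(e_k-e_\ell)\|^2\ge2q_t.$$
Substitute these bounds into (17) and use $1-(1-\nu)^2(1-\epsilon^\beta)\le2\nu+\epsilon^\beta$. This gives (9) and the inequalities in (10).

For $u=e_k-e_\ell$, we have $\mathbb E\|\Phi_tu\|^2=\operatorname{vec}(I)^{\mathsf T}\mathcal K^t(u\otimes u)$, and $u\otimes u$ sums to zero. Taking $t$-th roots and letting $t\to\infty$ gives $\operatorname{gap}(\mathcal K)\le\epsilon^\beta$.

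It remains to evaluate $\mathrm{MSD}^\circ=\frac\nu2\sum_kp_{k,k}$. Consider two walkers that, given the matrices, move independently from $k$ to $\ell$ with probability $a_{\ell k}(i)$. Their joint stationary law is $p$. Just after a reset, they occupy a uniformly chosen source. They are either together at a uniform member of it, or apart at a uniform ordered pair of distinct members. Their status at successive resets is therefore a two-state Markov chain.

There are $n$ rare steps before the next reset with probability $(1-\epsilon)\epsilon^n$. Given these steps, consider the law of the group reached by a walker that starts at $k$. It is the vector held by $k$ when the same steps are applied, in reverse order, to the initial values of Section IV-A. Reversal does not change the law of the steps. The walkers are together after the next reset with probability equal to the inner product of their two vectors.

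An intact source thus preserves the status. A blended source separates walkers that are together with probability $1/(2r)$, and it joins walkers that are apart with probability $1/(r(r-1))$.

Let $b>0$ be the probability that a uniform source is blended after $\beta$ rare steps. The probabilities of separating and of joining are, respectively,
$$\frac{b\,\epsilon^\beta}{2r}+O(\epsilon^{\beta+1})\qquad\text{and}\qquad\frac{b\,\epsilon^\beta}{r(r-1)}+O(\epsilon^{\beta+1}).$$
The stationary probability of being together is therefore $2/(r+1)+O(\epsilon)$. Resets make up a fraction $1-\epsilon$ of all steps, so $\sum_kp_{k,k}=2/(r+1)+O(\epsilon)$. ∎

## Appendix E: Proof of Theorem 4

We say that a step *leads* from $(k,k')$ to $(\ell,\ell')$ if $a_{\ell k}a_{\ell'k'}>0$. Assumption 3 holds if the resulting digraph on pairs is strongly connected and has a loop.

### 1) Arbitrary mean

Take the groups $\{1\}$ and $\{2,\dots,N\}$, and the single source $\{1,N\}$. There is one rare step. Agent $1$ keeps its value, agent $k$ copies agent $k-1$ for $2\le k\le N-1$, and agent $N$ averages agents $N-1$ and $N$.

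After $n\le N-2$ rare steps, agents $1,\dots,n+1$ hold $e_1$ and the others hold $e_2$. The source is then intact. After $N-1$ steps it is blended.

A sequence of $N-1$ rare steps leads from any pair to $(1,1)$, which has a loop. A reset leads from there to $(N,N)$. Another $N-1$ rare steps lead to any pair, since each coordinate can wait at $N$ before descending. Thus Assumption 3 holds.

The positive entries of $\mathcal K$ are at least $\min\{\epsilon/4,(1-\epsilon)/2\}=\epsilon/4$. The mean of a reset has identical columns. On the vectors that sum to zero, $\bar A$ therefore acts as $\epsilon$ times a stochastic matrix, which gives the eigenvalue bound.

### 2) Uniform mean with $m=1$

Take singleton groups and the single source $V$. A rare step draws a uniform permutation $\sigma$. Agent $1$ averages agents $\sigma(1)$ and $\sigma(2)$, and each agent $k\ge2$ copies $\sigma(k)$. One rare step blends the source, and both kinds of step have mean $\mathbb 1\mathbb 1^{\mathsf T}/N$.

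Resets connect all diagonal pairs to one another and all off-diagonal pairs to one another, with loops. A rare step leads from $(1,1)$ off the diagonal and from $(1,2)$ onto it. Thus Assumption 3 holds. Every positive entry of $\mathcal K$ is at least $\epsilon/(4N^2)$.

### 3) Uniform mean with $m\ge2$

Label the agents $(x,y)$, with column $x\in\{0,\dots,m-1\}$ and row $y\in\{0,\dots,r-1\}$. Row arithmetic is modulo $r$. The groups are the rows and the sources are the columns.

A *list* $u=(x,\sigma)$ consists of a column and a permutation of the rows. Put $u(y)=(x,\sigma(y))$. In the reset $P_u$, every agent in row $y$ copies $u(y)$.

For $j\ge1$, let $[j;u,u']$ be the step in which agent $(j,y)$ copies $u'(y)$, while all other agents in row $y$ copy $u(y)$. Its *mirror* is $[j;u',u]$. As matrices,
$$[j;u,u']+[j;u',u]=P_u+P_{u'}.\tag{18}$$

Let $\sigma_0$ exchange rows $0$ and $1$, and let $\rho(y)=y-1$. The *basic steps* are:

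- **(S1)** $[1;(x,\mathrm{id}),(x',\mathrm{id})]$ for all columns $x,x'$.
- **(S2)** $[1;(0,\mathrm{id}),(1,\sigma_0)]$ and its mirror.
- **(S3)** $[x+1;(0,\mathrm{id}),(x,\mathrm{id})]$ and its mirror, for $1\le x\le m-2$.
- **(S4)** $[1;(0,\rho),(m-1,\rho)]$ and its mirror.
- **(S5)** One step for each $z\in\{0,m-1\}$. The agents in row $r-1$ average $(0,r-1)$ and $(m-1,r-1)$. The agents in each row $y<r-1$ copy $(z,y)$.

Counted with multiplicity, there are $n_0=m^2+2m+2\le5N/2$ basic steps.

*Mean matrix.* Assign the list $u$ to the step $[j;u,u']$, and the list $(z,\mathrm{id})$ to the step (S5) with parameter $z$. By (18), and the analogous identity for (S5), the basic steps have the same sum as the resets of their assigned lists.

For each basic step, with assigned list $(x,\sigma)$, add the $N-1$ matrices $P_{(x',\sigma+b)}$ with $(x',b)\ne(x,0)$, where $b$ ranges over the rows. Together with $P_{(x,\sigma)}$, these matrices sum to $\mathbb 1\mathbb 1^{\mathsf T}$.

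Draw the rare step uniformly from the resulting multiset of $n_0N$ matrices. Its mean is $\mathbb 1\mathbb 1^{\mathsf T}/N$, as is the mean of a reset. Every positive entry of $\mathcal K$ is at least
$$\min\Big\{\frac{\epsilon}{4n_0N},\ \frac{1-\epsilon}{N^2}\Big\}\ge\frac{\epsilon}{10N^2}.$$

*Number of steps needed to blend.* Consider a configuration $c$ in which every column is intact. For $x,y\ge1$, call $(x,y)$ a *defect* if $c(x,y)\ne c(0,y)$, and give this position the index
$$n(x,y)=(y-1)(m-1)+x\in\{1,\dots,L\},\qquad L=(r-1)(m-1).$$
The *height* of $c$ is the largest index of a defect, or zero if there is none. The initial configuration has height zero.

A step $[j;u,u']$ keeps all columns intact. Afterwards all defects lie in column $j$, and $(j,y)$ with $y\ge1$ is a defect exactly when $c(u(y))\ne c(u'(y))$. Its mirror produces the same defects. We now examine each kind of rare step.

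- An added matrix $P_u$ keeps the columns intact and returns the height to zero.
- (S1) creates a defect at $(1,y)$ only if row $y$ already had one. It cannot increase the height.
- (S2) creates a defect at $(1,y)$ with $y\ge2$ only if that position was already a defect. The position $(1,1)$ has index one.
- (S3) creates a defect at $(x+1,y)$ exactly when $(x,y)$ was one. The index increases by one.
- (S4) creates a defect at $(1,y)$ with $y\ge2$ exactly when $(m-1,y-1)$ was one. The index again increases by one, and the only other possible defect is $(1,1)$.
- (S5), applied at a height below $L$, averages two equal values. It then acts as $P_{(z,\mathrm{id})}$.

Thus, during the first $L$ rare steps, all columns stay intact and the height rises by at most one per step. Step $L+1$ also leaves them intact, unless it is (S5) applied at height $L$. In that case, row $r-1$ receives the average of $c(z,r-1)$ and a different unit vector, while the other rows receive the remaining entries of column $z$. Every column is then blended.

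Height $L$ is reached in $L$ steps with positive probability. Indeed, (S2) creates a defect of index one, and the appropriate step (S3) or (S4) advances it by one index at a time. Conditions 2 and 3 of Definition 1 therefore hold with $\beta=L+1$.

*Primitivity.* Write $\langle y,y'\rangle$ for the pair $((0,y),(1,y'))$. The steps (S3), taken with $x=m-2,\dots,1$, lead from $((0,y),(m-1,y'))$ to $\langle y,y'\rangle$.

From any pair, a suitable reset leads to $((0,y),(0,r-1))$ for some $y$. Step (S5) with $z=0$ then leads to $((0,y),(m-1,r-1))$, and hence to $\langle y,r-1\rangle$.

Step (S4), followed by the steps (S3), leads from $\langle y,y'\rangle$ to $\langle y-1,y'-1\rangle$. Step (S2) leads from $\langle y,0\rangle$ to $\langle y,1\rangle$. The first move shifts both rows and the second increases their difference by one, so every $\langle y,y'\rangle$ can be reached.

Finally, (S1) leads from $\langle y,y'\rangle$ to $((x,y),(x',y'))$ for arbitrary $x,x'$. The digraph on pairs is therefore strongly connected. The reset $P_{(0,\mathrm{id})}$ gives a loop, so Assumption 3 holds. ∎

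## References

[1] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part I: Modeling and stability analysis," *IEEE Trans. Signal Process.*, vol. 63, 2015; arXiv:1312.5434.

[2] X. Zhao and A. H. Sayed, "Asynchronous adaptation and learning over networks—Part II: Performance analysis," *IEEE Trans. Signal Process.*, vol. 63, 2015; arXiv:1312.5438.

[3] G. Morral, P. Bianchi, and G. Fort, "Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks," arXiv:1410.6956.

[4] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[5] A. Tahbaz-Salehi and A. Jadbabaie, "A necessary and sufficient condition for consensus over random networks," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[6] B. Touri and A. Nedić, "On ergodicity, infinite flow, and consensus in random models," *IEEE Trans. Autom. Control*, vol. 56, 2011.

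[7] D. Elboim, Y. Peres, and R. Peretz, "The asynchronous DeGroot dynamics," arXiv:2209.05764.

[8] J. Černý, "Poznámka k homogénnym eksperimentom s konečnými automatami," *Mat.-Fyz. Časopis Slovensk. Akad. Vied*, vol. 14, 1964.

[9] V. V. Gusev, "Synchronizing automata with random inputs," arXiv:1404.6731.

[10] J. Friedman, "On the road coloring problem," *Proc. Amer. Math. Soc.*, vol. 110, 1990.

[11] J. Kari, "Synchronizing finite automata on Eulerian digraphs," *Theoret. Comput. Sci.*, vol. 295, 2003.

[12] M. Berlinkov and M. Szykuła, "Algebraic synchronization criterion and computing reset words," arXiv:1412.8363.

[13] G. R. Grimmett and M. Holmes, "Coalescence in Markov chains," arXiv:2510.13572.

[14] "On the number and sizes of coalescence classes in finite Markov chains," arXiv:2612.29619.

[15] J.-É. Pin, "Sur un cas particulier de la conjecture de Černý," in *Proc. ICALP*, 1978.

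[16] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
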